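# Inflation DAGs of Linear Size Suffice for Causal Inference with Hidden Variables

Claude

*Autonomous unpublished manuscript*

A basic task of causal inference is to decide whether an observed distribution can be explained by a given causal structure with hidden variables. The inflation technique of Wolfe, Spekkens and Fritz supplies necessary conditions, and Navascués and Wolfe proved that these become sufficient in the limit. Their hierarchy, however, broadcasts an ever larger number of hidden variables. The linear program at which it is guaranteed to reach accuracy $\varepsilon$ has size exponential in a power of $1/\varepsilon$.

We show that polynomial size is enough. For every causal structure with finite observed alphabets, we construct inflations consisting of a fixed core and $O(n)$ further nodes, none of which is broadcast. The associated linear program has size polynomial in $n$, and it rejects every distribution farther than $O(n^{-1/2}\log n)$ from the compatible set. Polynomially many semidefinite constraints reduce this distance to $O(n^{-1}\log^2 n)$. We also show that if there are $d$ joint outcomes, then broadcasting $d+1$ copies of each hidden variable suffices to witness every incompatibility.

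## I. INTRODUCTION

Suppose that we are given a distribution over some observed variables, together with a directed acyclic graph (DAG) that is supposed to explain it. The **causal compatibility problem** asks whether the DAG can generate the distribution. When every node is observed, conditional independence relations settle the question. When some nodes are **latent**, there are also inequality constraints, of which Bell's inequality [1] and Pearl's instrumental inequality [2] are the classic examples.

Wolfe, Spekkens and Fritz [3] found a general source of such constraints. They rewire copies of the nodes into an **inflation DAG**, and their Lemma 1 turns constraints on the inflation into constraints on the original distribution. They asked whether the resulting inequalities are sufficient, how a good inflation should be chosen, and whether the duplication of variables can be bounded.

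Navascués and Wolfe [4] answered the first question. After a preprocessing step called unpacking, they take $n$ copies of every latent node and connect them in all possible ways. A distribution that passes the resulting linear program is $O(n^{-1/2})$-close to a compatible one. Convergence has since been extended to scenarios with shared mechanisms [5] and to quantum tree networks [6]. The obstacle is size. If some observed node has $\Delta$ latent parents, then the inflation has at least $n^\Delta$ nodes, and the program has a number of variables exponential in $n^\Delta$ [7]. Symmetry reduction helps considerably in practice [8], but for $\Delta\ge2$ it does not remove the exponential growth.

Here we address the other two questions. We prove that a sparse family of inflations is already complete, and that it leads to programs of polynomial size. Table I compares the guarantees. To our knowledge, no inflation hierarchy for general causal structures was previously known to be complete with boundedly many broadcast nodes, or to reach accuracy $\varepsilon$ at size polynomial in $1/\varepsilon$.

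**TABLE I.** Resources that guarantee accuracy $\varepsilon$, for a fixed DAG and fixed observed alphabets. Here $\Delta\ge2$ is the largest number of latent parents of a node.

| Test | Broadcast latent nodes | Nodes in the inflation | Size of the program |
|---|---|---|---|
| Navascués and Wolfe [4] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2\Delta})$ | $\exp O(\varepsilon^{-2\Delta})$ |
| Theorem 1(a), linear | $O(1)$ | $O(\varepsilon^{-2}\log^2\varepsilon^{-1})$ | $\varepsilon^{-O(1)}$ |
| Theorem 1(b), semidefinite | $O(1)$ | $O(\varepsilon^{-1}\log^2\varepsilon^{-1})$ | $\varepsilon^{-O(1)}$ |

The proof in [4] builds a model by sampling uniformly from many copies of each latent node. With boundedly many copies we must instead find suitable weights, and we do so one latent node at a time. This follows the pattern by which Rosset, Gisin and Wolfe [9] bound latent cardinalities, and the models we obtain resemble Fraser's possible worlds [10]. Those cardinality bounds start from a genuine causal model, whereas we only have a feasible point of a relaxation. To bridge the gap we use a quantitative form of the exchange argument in Bárány's colorful Carathéodory theorem [11], with progress measured by inscribed ellipsoids [12]. Our semidefinite constraints are of the kind used in flag algebras [13] and in scalar extension [14], and we analyze them with polynomial kernels in the spirit of [15].

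## II. CAUSAL MODELS AND THEIR INFLATIONS

A **causal structure** is a DAG $G$ whose nodes are either observed or latent. A **causal model** equips each node with a distribution conditional on its parents. The observed nodes take finitely many values, and the latent nodes are unrestricted. We write $\mathcal O$ for the set of joint observed outcomes and put $d=|\mathcal O|\ge2$. A distribution $P$ on $\mathcal O$ is **compatible** with $G$ if it is the observed marginal of a causal model. We measure incompatibility by

$$\operatorname{dist}(P)=\inf\{\|P-P'\|_\infty : P'\text{ is compatible with }G\}.$$

We first bring $G$ into a standard form. Without changing the compatible set, we may assume that all latent nodes are roots [16]. We may also assume that every observed node has a latent parent, adding a private one if necessary. Call the latent nodes $\Lambda_1,\dots,\Lambda_L$.

The **unpacked** structure $G^\circ$ [4] is obtained by deleting all edges between observed nodes. In $G^\circ$, the value of an observed node $v$ is a table that lists a value of $v$ for every assignment to its former observed parents. Evaluating the tables in topological order defines a map $\pi$ from the joint outcomes of $G^\circ$ to $\mathcal O$.

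The distributions compatible with $G$ are exactly the images under $\pi$ of those compatible with $G^\circ$. In one direction, each node looks up its value in its table. In the other, it fills in the table by sampling each entry given its latent parents. The compatible set of $G^\circ$ is compact [9], so $\operatorname{dist}(P)>0$ for every incompatible $P$. Appendix B shows that unpacking cannot be omitted.

An **inflation** of $G^\circ$ is a DAG made of copies of its nodes, in which the ancestral subgraph of each copy is a copy of the ancestral subgraph of the original node. A latent node of the inflation is **broadcast** if two of its children are copies of the same node.

Every causal model induces an **inflation model**, in which each copy inherits the conditional distribution of its original. We use two properties of these models from [3]. Disjoint copies of $G^\circ$ are independent, and each has the original distribution. Moreover, sets of nodes have **coinciding marginals** if they are matched by an isomorphism of their ancestral subgraphs that changes only copy-indices.

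## III. SUNFLOWER INFLATIONS: A COMPLETE TOOL OF POLYNOMIAL SIZE

Fix positive integers $N$ and $n$, and write $[N]=\{1,\dots,N\}$. The **level** of an observed node is the largest index of any of its latent parents. The **sunflower inflation** has a core and a collection of petals.

The **core** contains copies $\Lambda_k^1,\dots,\Lambda_k^N$ of each latent node $\Lambda_k$. It also contains one copy of each observed node for every choice of core copies of that node's parents.

A **type** is a string $t=(t_1,\dots,t_k)\in[N]^k$ of length $|t|=k\le L$. We write $\emptyset$ for the empty string, and $tj$ for $t$ with $j$ appended. For every type of length $k<L$ there are $n$ **petals**. Each petal has its own copies of $\Lambda_{k+1},\dots,\Lambda_L$ and of the observed nodes of level greater than $k$. When such a node needs a parent $\Lambda_l$, it uses the core node $\Lambda_l^{t_l}$ if $l\le k$, and the petal's own copy otherwise.

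There are $T=1+N+\dots+N^{L-1}$ types of petals. For fixed $N$ the inflation therefore has $O(n)$ nodes, and only the $LN$ latent nodes of the core can be broadcast.

A petal of type $t$ is completed to a full copy of $G^\circ$ by the nodes $\Lambda_1^{t_1},\dots,\Lambda_k^{t_k}$ and the observed core nodes that depend only on them. Applying $\pi$ to this copy gives an outcome $O_{t,\nu}\in\mathcal O$, where $\nu\in[n]$ labels the petal. A type of length $L$ selects a copy of $G^\circ$ inside the core, whose outcome we denote by $O_{t,1}$. This outcome is a function of the list $X$ of all observed values in the core.

Suppose that $P$ is compatible. In the inflation model, the joint distribution $Q$ of $X$ and the $O_{t,\nu}$ has the following properties.

**(C1)** $Q$ is invariant under permutations of the petals of any one type.

**(C2)** The outcomes $O_{\emptyset,1},\dots,O_{\emptyset,n}$ have distribution $P^{\otimes n}$.

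**(C3)** Let $1\le k\le L$, $|t|=k-1$ and $j\in[N]$. Call a type $s$ **$(k,j)$-admissible** if $|s|<k$, or if $|s|=k$ and $s_k\ne j$. Let $Z$ list all outcomes of admissible types except $O_{t,n}$. Then $(Z,O_{t,n})$ and $(Z,O_{tj,1})$ have the same distribution.

The first two are immediate. For the third, note that the copies of $G^\circ$ underlying $Z$ do not contain $\Lambda_k^j$. The copies underlying $O_{t,n}$ and $O_{tj,1}$ agree up to level $k-1$, and their remaining nodes lie outside the copies underlying $Z$. Matching these remaining nodes shows that (C3) is an instance of coinciding marginals.

We say that $P$ passes the **linear test** if some distribution $Q$ satisfies (C1)–(C3). By (C1), $Q$ is determined by the joint distribution of $X$ and one histogram of outcomes for each type of petal. The test is thus a linear program with $O(n^{(d-1)T})$ variables and constraints.

To state a further constraint, we introduce a variable probability vector $\theta_t=(\theta_{t,a})_{a\in\mathcal O}$ for each type with $|t|<L$. Consider the functions of $(X,\theta)$ that are polynomials of degree at most $n$ in each $\theta_t$. Write $\mathbf 1_x$ for the indicator of $X=x$. Since the monomials of degree exactly $n$ form a basis of the polynomials of degree at most $n$ on a simplex, (C1) allows us to define a linear functional by

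$$\Big\langle \mathbf 1_x\prod_{|t|<L}\prod_{\nu=1}^n\theta_{t,a_{t,\nu}}\Big\rangle=Q\big(X=x,\ O_{t,\nu}=a_{t,\nu}\text{ for all petals}\big).\tag{1}$$

Monomials of lower degree are sent to the corresponding marginal probabilities. For $|t|=L$, we let $\theta_{t,a}$ denote the indicator of $O_{t,1}=a$.

In an inflation model, the petals are independent given all nodes of the core, and those of one type are identically distributed. If $\theta_t$ is taken to be the conditional distribution of $O_{t,\nu}$, then (1) is an ordinary expectation. Hence an inflation model also satisfies:

**(C4)** $\langle\mathbf 1_x\,M g^2\rangle\ge0$ for every $x$, every monomial $M(\theta)$ and every polynomial $g(\theta)$ such that $\deg M+2\deg g\le n$ in each $\theta_t$.

This condition says that polynomially many matrices, each of polynomial size and linear in $Q$, are positive semidefinite. We say that $P$ passes the **semidefinite test** if some $Q$ satisfies (C1)–(C4).

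We have seen that both tests are necessary for compatibility. Our main result is the quantitative converse.

**Theorem 1.** *Let $G$ be any causal structure, with $d$ and $L$ as above, and let $0<\varepsilon\le1$. Put*

$$N=\frac{(d+1)(d+2)}2,\qquad b=\ln\frac{24NL}{\varepsilon}.$$

*Every compatible distribution passes both tests for every $n$. Conversely, $\operatorname{dist}(P)\le\varepsilon$ whenever*

*(a) $P$ passes the linear test for some $n\ge1200\,L^3d^2b^2/\varepsilon^2$, or*

*(b) $P$ passes the semidefinite test for some $n\ge100\,L^2d^2b^2/\varepsilon$.*

The proof occupies Sections IV–VI.

A failed test yields a polynomial inequality. Indeed, the distributions of $(O_{\emptyset,\nu})_\nu$ allowed by the constraints other than (C2) form a compact convex set that does not depend on $P$. A hyperplane separating $P^{\otimes n}$ from this set gives an inequality of degree at most $n$. It holds for every compatible distribution and is violated by $P$.

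**Example: The Triangle scenario needs only three kinds of petals.**

Take observed nodes $A(\Lambda_1,\Lambda_2)$, $B(\Lambda_2,\Lambda_3)$ and $C(\Lambda_3,\Lambda_1)$. In addition to the core, the sunflower has

- $n$ disjoint triangles;
- for each $i$, $n$ triangles that share only $\Lambda_1^i$;
- for each $i$ and $j$, $n$ triangles that share only $\Lambda_1^i$, $\Lambda_2^j$ and their common child $A^{ij}$.

This makes $3N^2+n(3+3N+2N^2)$ observed nodes. By comparison, the inflation in [4] has $3n^2$ observed nodes. For binary outcomes its program has at least $2^{3n^2}/(n!)^3$ variables, even after reduction by all permutations of the copies.

## IV. READING OFF THE HIDDEN CONDITIONAL DISTRIBUTIONS

From now on, $Q$ is an arbitrary solution of one of the two tests, so $\langle\cdot\rangle$ need not be an expectation. In terms of this functional, (C2) says that $\langle g(\theta_\emptyset)\rangle=g(P)$. Condition (C3) says that

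$$\langle g\,\theta_{tj,a}\rangle=\langle g\,\theta_{t,a}\rangle\qquad(|t|=k-1)\tag{2}$$

whenever $g$ involves only the $\theta_s$ of $(k,j)$-admissible types and has degree at most $n-1$ in $\theta_t$. Both statements follow by expanding $g$ in the monomial basis.

Our first step is to replace the formal variables $\theta_t$ by genuine random vectors that approximately obey (2). Fix $0<\delta\le1/5$ and an even $m\ge2$ with $2md\le n$. Define a cone $\mathcal P$ of polynomials in one variable $\xi$, and a number $\tau$, as follows.

- For the linear test, $\mathcal P$ consists of the nonnegative combinations of $\xi^l(1-\xi)^{2m-l}$ for $0\le l\le 2m$, and $\tau=e^{-m\delta^2/2}$.
- For the semidefinite test, $\mathcal P$ consists of the polynomials of degree at most $2m$ that are nonnegative on $[0,1]$, and $\tau=4e^{-m\delta}$.

In both cases $1\in\mathcal P$, and

$$\Big\langle\mathbf 1_x\prod_{|t|<L}\prod_{a\in\mathcal O}f_{t,a}(\theta_{t,a})\Big\rangle\ge0\qquad\text{for all }f_{t,a}\in\mathcal P.\tag{3}$$

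For the linear test, substitute $1-\theta_{t,a}=\sum_{a'\ne a}\theta_{t,a'}$. This expands the product into monomials of degree $2md\le n$ in each $\theta_t$, with nonnegative coefficients. For the semidefinite test, Lukács' theorem [17] writes each element of $\mathcal P$ as a sum of terms $g^2$ and $\xi(1-\xi)g^2$ of degree at most $2m$. The same substitution then reduces (3) to (C4).

The following partition of unity is constructed in Appendix A.

**Lemma 2.** *There are polynomials $K_0,\dots,K_m\in\mathcal P$ of degree at most $m$, and points $z_0,\dots,z_m\in[0,1]$, such that*

1. *$\sum_iK_i=1$;*
2. *$K_i(\xi)\le\tau$ whenever $\xi\in[0,1]$ and $|\xi-z_i|>\delta$;*
3. *both polynomials $\tau+K_i(\xi)\big(\delta\pm(\xi-z_i)\big)$ belong to $\mathcal P$.*

Let $\omega$ consist of a value $x$ of $X$ and an index $i_{t,a}\in\{0,\dots,m\}$ for each $|t|<L$ and $a\in\mathcal O$. Put

$$K_\omega=\mathbf 1_x\prod_{|t|<L}\prod_aK_{i_{t,a}}(\theta_{t,a}),\qquad \Pr(\omega)=\langle K_\omega\rangle .$$

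By (3) and item 1, this is a probability distribution. We denote its expectation by $\mathbb E$. The **reading** $\zeta_t\in[0,1]^d$ is defined by $\zeta_{t,a}=z_{i_{t,a}}$ if $|t|<L$. If $|t|=L$, it is the indicator vector of the outcome $O_{t,1}$ determined by $x$.

**Lemma 3.** *We have $\Pr(\|\zeta_\emptyset-P\|_\infty>\delta)\le d(m+1)\tau$. Moreover, if $|t|=k-1$ and $h$ is any real function of the readings of $(k,j)$-admissible types, then*

$$\big|\mathbb E[h\,(\zeta_{tj,a}-\zeta_{t,a})]\big|\le2\delta\,\mathbb E|h|+2(m+1)\tau\max|h|.\tag{4}$$

*Proof.* By (C2), the index $i_{\emptyset,a}$ equals $i$ with probability $K_i(P(a))$. Item 2 and a union bound give the first claim.

For the second, let $g=\sum_\omega h(\omega)K_\omega$. The indices on which $h$ does not depend sum out by item 1. Thus $g$ involves only admissible types, and it has degree at most $md\le n-1$ in $\theta_t$. So (2) applies, and it suffices to show that for every type $s$,

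$$\big|\langle g\,\theta_{s,a}\rangle-\mathbb E[h\,\zeta_{s,a}]\big|\le\delta\,\mathbb E|h|+(m+1)\tau\max|h|.\tag{5}$$

If $|s|=L$, the left side vanishes. Otherwise, let $K'_\omega$ be $K_\omega$ with its $(s,a)$ factor omitted. Applying (3) with that factor replaced by the polynomials of item 3 gives

$$\big|\langle K_\omega\theta_{s,a}\rangle-\zeta_{s,a}(\omega)\Pr(\omega)\big|\le\delta\Pr(\omega)+\tau\langle K'_\omega\rangle.$$

The numbers $\langle K'_\omega\rangle$ are nonnegative and sum to $m+1$. Multiplying by $|h(\omega)|$ and summing over $\omega$ proves (5). □

## V. A LEAVE-ONE-OUT INEQUALITY

Lemma 3 says that the deviation caused by one core copy has mean nearly zero, even when the deviations caused by the other copies are known. We want to conclude that, with positive probability, some convex combination of the deviations is small. This section provides the geometric tool.

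Call a list $S$ of vectors in $[-1,1]^d$ **$r$-far** if every point of its convex hull has $\|\cdot\|_\infty$-norm greater than $r$. Write $S_{-j}$ for $S$ with its $j$th entry removed. If $S$ is $r$-far, then so is $S_{-j}$.

An **$(r,R)$-ranking** assigns to every $r$-far list $S$ of length $N-1$ or $N$ a number $\ell(S)\in[0,R]$ and a vector $c(S)$ with $\|c(S)\|_1\le1$. For every $r$-far list $S=(y_1,\dots,y_N)$, we require:

**(R1)** There is a $j$ with $\ell(S_{-j})=\ell(S)$.

**(R2)** If $c(S_{-j})\cdot y_j<3\delta$, then $\ell(S_{-j})\le\ell(S)-1$.

Given a ranking, put $\beta=4N/\delta$ and $w(S)=\beta^{\ell(S)}$. For lists that are not $r$-far, put $w(S)=0$ and $c(S)=0$.

**Lemma 4.** *For every list $S=(y_1,\dots,y_N)$ in $[-1,1]^d$,*

$$\sum_{j=1}^Nw(S_{-j})\big(c(S_{-j})\cdot y_j-2\delta\big)\ \ge\ \frac\delta2-2N\beta^R\,\mathbf 1[S\text{ is not }r\text{-far}].\tag{6}$$

*Proof.* The sum is always at least $-(1+2\delta)N\beta^R$. Since $\delta\le1/5$, this settles the case in which $S$ is not $r$-far.

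Suppose that $S$ is $r$-far. By (R2), a term with $c(S_{-j})\cdot y_j<3\delta$ is at least $-2w(S)/\beta=-\delta w(S)/(2N)$. Every other term is at least $\delta w(S_{-j})\ge0$. The index supplied by (R1) must be of this second kind, so it contributes at least $\delta w(S)$. The sum is therefore at least $\delta w(S)/2\ge\delta/2$. □

To construct a ranking with small $R$, we use the following theorem of Tarasov, Khachiyan and Erlikh [12]. *Cut a convex body by a hyperplane through the center of its largest inscribed ellipsoid $\mathcal E$. Then every ellipsoid contained in either part has volume at most $0.85\operatorname{vol}\mathcal E$.* The constant in [12] is $0.844\ldots$

**Lemma 5.** *For $N=(d+1)(d+2)/2$, there is a $\big(5\delta,\ 7d\ln(1/\delta)\big)$-ranking.*

*Proof.* Let $\mathcal B$ be the unit ball of $\|\cdot\|_1$. For a $5\delta$-far list $S$, put

$$V(S)=\{c\in\mathcal B: c\cdot y\ge3\delta\text{ for all }y\in S\}.$$

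By separation, there is a $c_0\in\mathcal B$ with $c_0\cdot y\ge5\delta$ on $S$. Since $5\delta(1-\delta)-\delta\ge3\delta$, the set $V(S)$ contains $(1-\delta)c_0+\delta\mathcal B$.

Let $c(S)$ be the center of the largest ellipsoid in $V(S)$. Let $\rho(S)$ be its volume, divided by the volume of the largest ellipsoid in $\mathcal B$. Then $\delta^d\le\rho(S)\le1$, and we set $\ell(S)=7\ln(1/\rho(S))$.

If $c(S_{-j})\cdot y_j<3\delta$, then $V(S)$ lies in the part of $V(S_{-j})$ on one side of the hyperplane through $c(S_{-j})$ with normal $y_j\neq0$. Hence $\rho(S)\le0.85\rho(S_{-j})$. As $7\ln(1/0.85)>1$, this proves (R2).

For (R1), write ellipsoids as $\{c+Hz:\|z\|_2\le1\}$ with $H$ symmetric and positive definite. The pairs $(c,H)$ lie in a space of dimension $d+d(d+1)/2=N-1$. Let $F_j$ be the set of ellipsoids contained in the halfspace $\{c':c'\cdot y_j\ge3\delta\}$. Let $F_0$ be the set of ellipsoids in $\mathcal B$ whose volume exceeds that of every ellipsoid in $V(S)$.

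These $N+1$ sets are convex, by concavity of $\log\det$ in the case of $F_0$, and they have no common point. By Helly's theorem, some $N$ of them have no common point. The omitted set is not $F_0$, because $F_1,\dots,F_N$ intersect. If it is $F_j$, then $\rho(S_{-j})=\rho(S)$. □

## VI. CONSTRUCTING A CAUSAL MODEL FROM THE CORE

We can now choose weights on the core copies of $\Lambda_1,\dots,\Lambda_L$ in turn.

**Proposition 6.** *Suppose that $P$ passes one of the two tests, and let $\delta,m,\tau$ be as in Section IV. If an $(r,R)$-ranking exists and*

$$2dN^{L-1}(m+1)\,\tau\,\beta^{L(R+1)}<1,\tag{7}$$

*then $\operatorname{dist}(P)\le\delta+Lr$.*

*Proof.* We construct events $E_0\supseteq\dots\supseteq E_L$ and random probability vectors $u^1,\dots,u^L$ on $[N]$. Both $E_k$ and $u^k$ will depend only on the readings of types of length at most $k$. For $|t|=k$, write $u_t=u^1_{t_1}\cdots u^k_{t_k}$, with $u_\emptyset=1$, and put

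$$P_k=\sum_{|t|=k}u_t\,\zeta_t .$$

Let $E_0$ be the event $\|\zeta_\emptyset-P\|_\infty\le\delta$. Given the construction up to $k-1$, define the list $S=(y_1,\dots,y_N)$ in $[-1,1]^d$ by

$$y_j=\sum_{|t|=k-1}u_t\,(\zeta_{tj}-\zeta_t).$$

Let $E_k$ be the event that $E_{k-1}$ occurs and $S$ is not $r$-far. On $E_k$, choose $u^k$ as a function of $S$ so that $\|\sum_ju^k_jy_j\|_\infty\le r$. Elsewhere, let $u^k$ be uniform. Since $P_k-P_{k-1}=\sum_ju_j^ky_j$, we obtain

$$\|P_L-P\|_\infty\le\delta+Lr\quad\text{on }E_L.\tag{8}$$

For every fixed $\omega$, the vector $P_L$ is a compatible distribution. To see this, let the latent nodes of $G^\circ$ be independent, with $\Lambda_k$ taking values in $[N]$ according to $u^k$. The values of the parents of an observed node then single out one of its core copies, and the node outputs the value that $x$ assigns to that copy. When the latent values are $t\in[N]^L$, applying $\pi$ gives $O_{t,1}$, so this model produces $P_L$.

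It remains to show that $E_L$ is nonempty. Put $p_k=\Pr(E_k)$ and $\sigma=dN^{L-1}(m+1)\tau$. By Lemma 3, $p_0\ge1-\sigma$. Fix $k$ and $j$, and consider the $dN^{k-1}$ functions

$$h_{t,a}=\mathbf 1_{E_{k-1}}\,w(S_{-j})\,c_a(S_{-j})\,u_t\qquad(|t|=k-1,\ a\in\mathcal O).$$

They depend only on $(k,j)$-admissible readings. Each is bounded in absolute value by $\beta^R$, and $\sum_{t,a}|h_{t,a}|\le\mathbf 1_{E_{k-1}}w(S_{-j})$. Summing (4) over $t$ and $a$ therefore gives

$$\mathbb E\big[\mathbf 1_{E_{k-1}}w(S_{-j})\big(c(S_{-j})\cdot y_j-2\delta\big)\big]\le2\sigma\beta^R .$$

We sum this over $j$ and compare with Lemma 4:

$$\frac\delta2\,p_{k-1}-2N\beta^Rp_k\le2N\sigma\beta^R .$$

Equivalently, $p_k\ge\beta^{-(R+1)}p_{k-1}-\sigma$. Since $\beta\ge2$, iteration yields $p_L\ge\beta^{-L(R+1)}-2\sigma$. This is positive by (7), and (8) completes the proof. □

*Proof of Theorem 1.* Necessity was shown in Section III. For the converse, take $\delta=\varepsilon/(6L)$ and the ranking of Lemma 5. Then $\ln\beta=b$, $R\le7db$ and $\delta+Lr\le\varepsilon$. Also $N\ge6$, so $b\ge\ln144>4.9$.

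Put $\alpha=8Ldb^2$. Let $m$ be the least even integer with $m\ge2\alpha/\delta^2$ in case (a), or with $m\ge\alpha/\delta$ in case (b). In the two cases respectively,

$$2md\le\frac{1152L^3d^2b^2}{\varepsilon^2}+4d\le n,\qquad 2md\le\frac{96L^2d^2b^2}{\varepsilon}+4d\le n .$$

In both cases $\tau\le4e^{-\alpha}$ and $m+1\le3\alpha/\delta^2$. Furthermore, $\ln N\le b$, $\ln(24d/\delta^2)\le2b$ and $\ln\alpha=\ln(8Ld)+2\ln b\le2b$. The logarithm of the left side of (7) is thus at most

$$-\alpha+4b+(L-1)b+L(7db+1)b=-Ldb^2+(2L+3)b<0 .$$

Proposition 6 now applies. □

The proof of (b) uses (C4) only through polynomially many instances of (3). Adding just those inequalities to the linear test gives a linear program of polynomial size, with real coefficients, that attains the faster rate.

## VII. HOW MUCH BROADCASTING IS NEEDED

Broadcasting is the feature by which inflation distinguishes classical latent variables from quantum ones [3]. It is therefore natural to ask how few nodes must be broadcast. Theorem 1 uses about $d^2/2$ copies of each latent node. If we accept a slower rate, then Bárány's original measure of progress, the distance to the nearest point, brings this down to essentially the cardinality bound of [9].

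**Theorem 7.** *Fix $G$ and its observed alphabets, and take $N=d+1$. Every $P$ that passes the linear test with $n\ge2$ satisfies $\operatorname{dist}(P)=O\big((n^{-1}\log n)^{1/4}\big)$. In particular, every incompatible distribution is rejected by an inflation of $G^\circ$ in which at most $d+1$ copies of each latent node are broadcast.*

*Proof.* Put $r=6\sqrt d\,\delta$. For an $r$-far list $S$, let $q(S)$ be the point of its convex hull with the least Euclidean norm, and define

$$c(S)=\frac{q(S)}{\|q(S)\|_1},\qquad \ell(S)=\frac{16d}{\|q(S)\|_2^2}\le\frac1{2\delta^2}.$$

The point $q(S)$ is a convex combination of entries of $S$ that lie in a supporting hyperplane. By Carathéodory's theorem, at most $d$ entries are needed, which gives (R1).

For (R2), write $q=q(S_{-j})$ and $f=\|q\|_2>r$. If $c(S_{-j})\cdot y_j<3\delta$, then $q\cdot y_j<3\delta\sqrt d\,f<f^2/2$. Taking $\lambda=f^2/(8d)\in[0,1]$, we find

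$$\|q(S)\|_2^2\le\|q+\lambda(y_j-q)\|_2^2\le f^2-\lambda f^2+4d\lambda^2=f^2\Big(1-\frac{f^2}{16d}\Big).$$

Taking reciprocals gives $\ell(S)\ge\ell(S_{-j})+1$.

We thus have a ranking with $R=1/(2\delta^2)$. Condition (7) holds for $m$ equal to a sufficiently large constant times $\delta^{-4}\ln(1/\delta)$, rounded up to an even integer. Proposition 6 then gives $\operatorname{dist}(P)\le(1+6L\sqrt d)\delta$ whenever $n\ge2md$, which is the claimed rate. □

## VIII. CONCLUSIONS

Completeness of the inflation technique does not require a dense inflation. A fixed core with non-broadcasting petals is enough, and it reduces the size of the programs from exponential to polynomial in $1/\varepsilon$. It also gives a bound on duplication of the kind sought in [3]: the number of broadcast copies can be fixed in advance, and only the number of petals has to grow.

These results concern inflation and the inequalities it produces. For a fixed scenario, compatibility can already be decided in principle by real quantifier elimination [9]. The results are also asymptotic. The exponent $(d-1)T$ in the size of the linear test is very large even for the Triangle scenario, so we do not claim a practical speedup.

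We do not know whether the rates in Theorem 1 are optimal, or whether the exponent in the program size can be made independent of the alphabets. It would also be interesting to know whether the number of broadcast copies must grow with $d$.

## Appendix A: The Two Partitions of Unity

We prove Lemma 2 separately for the two cones.

**The linear test.** Take $K_i(\xi)=\binom mi\xi^i(1-\xi)^{m-i}$ and $z_i=i/m$. Item 1 is the binomial theorem, and multiplying $K_i$ by $(\xi+1-\xi)^m$ shows that $K_i\in\mathcal P$.

We use Hoeffding's inequality [18]: the mean of $m$ bits, sampled with or without replacement, deviates from its expectation by at least $\eta$ in a prescribed direction with probability at most $e^{-2m\eta^2}$. This gives item 2.

Item 3 is the familiar two-sample argument of Vapnik and Chervonenkis. Write $B_l=\binom{2m}l\xi^l(1-\xi)^{2m-l}$. Since $\sum_{i'}z_{i'}K_{i'}=\xi$,

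$$K_i\,\big(\delta\pm(\xi-z_i)\big)=\sum_{i'=0}^m\frac{\binom mi\binom m{i'}}{\binom{2m}{i+i'}}\big(\delta\pm(z_{i'}-z_i)\big)B_{i+i'}.$$

The fraction is the probability of drawing $i$ ones when $m$ bits are sampled without replacement from $2m$ bits containing $i+i'$ ones. A coefficient can be negative only if $|z_i-z_{i'}|>\delta$. In that case, the sample mean $z_i$ differs from its expectation $(z_i+z_{i'})/2$ by more than $\delta/2$, so the fraction is at most $\tau$. Every coefficient is therefore at least $-\tau$. Adding $\tau=\tau\sum_lB_l$ proves item 3.

**The semidefinite test.** We use the Dolph–Chebyshev window [19]. With $\mathsf T_{m/2}$ the Chebyshev polynomial of degree $m/2$, put

$$J(\psi)=\mathsf T_{m/2}(1+\cos\psi-\cos2\delta)^2 .$$

This is an even, nonnegative trigonometric polynomial of degree $m$. It is at most $1$ when $\psi$ is at distance at least $2\delta$ from $2\pi\mathbb Z$. On the other hand,

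$$J(0)=\cosh^2\!\big(m\operatorname{arsinh}(\sin\delta)\big)\ge\tfrac14e^{m\delta}=1/\tau,$$

because $\operatorname{arsinh}(\sin\delta)\ge\delta/2$ for $\delta\le1/5$.

Let $\varphi_i=2\pi i/(m+1)$. In the sums $\sum_iJ(\varphi\pm\varphi_i)$ all nonconstant Fourier modes cancel, so both equal the same constant $J_*\ge J(0)$. Substitute $\xi=(1+\cos\varphi)/2$, and define

$$z_i=\frac{1+\cos\varphi_i}2,\qquad K_i(\xi)=\frac{J(\varphi-\varphi_i)+J(\varphi+\varphi_i)}{2J_*}.$$

Each $K_i$ is even in $\varphi$, and hence a polynomial of degree at most $m$ in $\xi$. The $K_i$ are nonnegative on $[0,1]$ and sum to $1$.

If $|\xi-z_i|>\delta$, then both $\varphi\pm\varphi_i$ are at distance more than $2\delta$ from $2\pi\mathbb Z$. Thus $K_i(\xi)\le1/J_*\le\tau$, which is item 2. Since $|\xi-z_i|\le1$, it follows that the polynomials in item 3 are nonnegative on $[0,1]$. Their degree is at most $m+1\le2m$. □

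## Appendix B: On the Need for Unpacking

Wolfe, Spekkens and Fritz report that they could not derive the instrumental inequality [3]. The following shows that no combination of their three strategies can do so on the original DAG. Let $I$ be the instrumental structure, with edges $Y\to A\to B$ and $A\leftarrow\Lambda\to B$.

**Proposition 8.** *Let $P$ be any distribution of $(Y,A,B)$, and let $I'$ be any inflation of $I$. Then some distribution on the observed nodes of $I'$ has the marginals prescribed by $P$ on all pre-injectable sets, in the sense of [3]. It can be chosen to satisfy all coinciding-marginal constraints, and all conditional independence relations among observed nodes that follow from $d$-separation in $I'$.*

*Proof.* Let $I_+$ be $I$ with the extra edge $Y\to B$. Every $P$ is compatible with $I_+$, since $\Lambda$ can carry a sample of $P(AB|Y=y)$ for each $y$ of positive probability.

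Each copy of $B$ in $I'$ has a unique copy of $Y$ among its ancestors. Adding the edge between them gives an inflation $I'_+$ of $I_+$. This changes no ancestor relations, and every isomorphism of ancestral subgraphs that changes only copy-indices respects the new edges. The inflation model on $I'_+$ therefore has the required pre-injectable and coinciding marginals.

It remains to show that every $d$-separation among observed nodes of $I'$ holds in $I'_+$. Two sets are $d$-connected given a set $W$ exactly when they are joined by a walk whose colliders lie in $W$ and whose other nodes do not [20]. Take such a walk in $I'_+$. Replace each new edge $Y_i\to B_i$ by a route through the ancestors $A_i$ and $\Lambda_i$ of $B_i$, namely

$$Y_i\to A_i\to B_i\quad\text{if }A_i\notin W,\qquad Y_i\to A_i\leftarrow\Lambda_i\to B_i\quad\text{if }A_i\in W.$$

Both routes leave $Y_i$ by a tail and enter $B_i$ by an arrowhead. The result is thus a connecting walk in $I'$. □

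## References

[1] J. S. Bell, "On the Einstein Podolsky Rosen paradox," Physics **1**, 195 (1964).

[2] J. Pearl, "On the testability of causal models with latent and instrumental variables," Proc. UAI (1995), arXiv:1302.4976.

[3] E. Wolfe, R. W. Spekkens and T. Fritz, "The inflation DAG technique for causal inference with hidden variables," draft of April 27, 2016, whose numbering we follow. Published as "The inflation technique for causal inference with latent variables," J. Causal Inference **7**(2) (2019), arXiv:1609.00672.

[4] M. Navascués and E. Wolfe, "The inflation technique completely solves the causal compatibility problem," J. Causal Inference **8**, 70 (2020), arXiv:1707.06476.

[5] V. Gitton, "Outer approximations of classical multi-network correlations," arXiv:2202.04103.

[6] X. Xu, I. Klep and M.-O. Renou, "Quantum inflation and source-transfer hierarchies are complete for tree networks," arXiv:2609.19310.

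[7] A. Tavakoli, A. Pozas-Kerstjens, P. Brown and M. Araújo, "Semidefinite programming relaxations for quantum correlations," arXiv:2307.02551.

[8] V. Gitton and R. Renner, "The elegant joint measurement is non-classical in the triangle network," arXiv:2510.15143.

[9] D. Rosset, N. Gisin and E. Wolfe, "Universal bound on the cardinality of local hidden variables in networks," Quantum Inf. Comput. **18**, 910 (2018).

[10] T. C. Fraser, "A combinatorial solution to causal compatibility," arXiv:1902.07091.

[11] I. Bárány, "A generalization of Carathéodory's theorem," Discrete Math. **40**, 141 (1982).

[12] S. P. Tarasov, L. G. Khachiyan and I. I. Erlikh, "The method of inscribed ellipsoids," Soviet Math. Dokl. **37**, 226 (1988); L. G. Khachiyan, "An inequality for the volume of inscribed ellipsoids," Discrete Comput. Geom. **5**, 219 (1990).

[13] A. A. Razborov, "Flag algebras," J. Symbolic Logic **72**, 1239 (2007).

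[14] A. Pozas-Kerstjens et al., "Bounding the sets of classical and quantum correlations in networks," Phys. Rev. Lett. **123**, 140503 (2019).

[15] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," Math. Program. **190**, 331 (2021).

[16] R. J. Evans, "Graphs for margins of Bayesian networks," Scand. J. Stat. **43**, 625 (2016).

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. (AMS, 1975), Theorem 1.21.1.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," J. Amer. Statist. Assoc. **58**, 13 (1963).

[19] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," Proc. IRE **34**, 335 (1946).

[20] R. D. Shachter, "Bayes-Ball: The rational pastime," Proc. UAI (1998).
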